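# Which Spectra Allow Spurious Local Minima in Nonconvex Matrix Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharp restricted isometry guarantees for nonconvex matrix recovery depend on the measurements through one number, the condition number of their kernel. We ask what the whole spectrum $\lambda_1\ge\dots\ge\lambda_N$ of the kernel can certify. When the search rank equals the true rank, the answer is exact and involves only $\lambda_1$, $\lambda_2$ and $\lambda_N$. For example, a kernel with one outlying eigenvalue tolerates a condition number up to 8, whereas the worst-case threshold is 3. The proof shows that every counterexample, of any size and rank, contains an isometric copy of a $2\times2$ counterexample. With overparameterization, we determine the critical search rank of every spectrum to within one column. Two applications follow. If $K$ arbitrary measurements are appended to a near-isometry, then $K$ extra columns suffice to exclude spurious local minima, and fewer do not. The probability that $m$ Gaussian measurements admit a spurious local minimum is $(0.844\ldots)^{m+o(m)}$, in every fixed dimension and rank.

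## 1 Introduction

Matrix sensing asks for an $n\times n$ matrix $Z\succeq0$ of rank $r^\star\ge1$, given the linear measurements $\mathcal A(Z)=(\langle A_i,Z\rangle)_{i=1}^m$. The nonconvex approach fixes a search rank $r$ with $r^\star\le r<n$ and applies local search to

$$\min_{x\in\mathbb R^{n\times r}}\ f(x)=\|\mathcal A(xx^T-Z)\|^2. \tag{1}$$

Local search finds *second-order points*, where the gradient vanishes and the Hessian is positive semidefinite. Every local minimum is such a point. It is *spurious* if $f(x)>0$. The standard assumption that excludes spurious points is the following.

**Definition 1.** The map $\mathcal A$ satisfies $(k,\delta)$-RIP, where $0\le\delta<1$, if after a fixed rescaling
$$(1-\delta)\|Y\|^2\le\|\mathcal A(Y)\|^2\le(1+\delta)\|Y\|^2$$
for all symmetric $Y$ of rank at most $k$. We write $\kappa=(1+\delta)/(1-\delta)$.

Early guarantees required $\delta<1/5$ [1, 2]. Zhang, Josz, Sojoudi and Lavaei [3] found a $2\times2$ instance with $\delta=1/2$ that has a spurious second-order point, and conjectured that $1/2$ is the threshold. This was proved in rank one in [4] and in general by Zhang.

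**Theorem 2** (Zhang [5]; see also [6, 7]). *If $\mathcal A$ satisfies $(r+r^\star,\delta)$-RIP with $\kappa<1+2\sqrt{r/r^\star}$, then (1) has no spurious second-order point. For $n\ge r+r^\star$, the bound on $\kappa$ cannot be improved.*

### 1.1 Which eigenvalues matter?

The counterexamples of [3] come from treating the *kernel* $H=\mathcal A^*\mathcal A$ as the unknown and minimizing its condition number. Their $2\times2$ example has spectrum $(3,3,1)$. In the sharp example of [7, Example 2], every eigenvalue but one equals the largest.

A condition number cannot distinguish these kernels from one with a few large eigenvalues and a tight bulk. Such a kernel arises whenever a few measurements are weighted far more heavily than the rest, and Theorem 2 treats it as the worst case.

**For which lists $\lambda_1\ge\dots\ge\lambda_N>0$, with $N=n(n+1)/2$, is there an instance of (1) that has these kernel eigenvalues and a spurious local minimum?**

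The question is phrased for invertible kernels. The resulting guarantees also apply when $m\ll N$, through the restricted kernels of Section 2.

### 1.2 Our results

One additional measurement is enough to spoil a perfect isometry.

**Example 3.** Let $n=2$, $r=r^\star=1$, and
$$f(x)=\|xx^T-zz^T\|^2+\tfrac15\langle B,xx^T-zz^T\rangle^2,\qquad B=\begin{bmatrix}1&3\\3&4\end{bmatrix},\quad z=\begin{bmatrix}1\\-2\end{bmatrix}.$$
The kernel has spectrum $(8,1,1)$. At $x=(\sqrt{5/3},0)$,
$$f(x)=\frac{80}{3},\qquad\nabla f(x)=0,\qquad\nabla^2f(x)=\begin{bmatrix}16&8\\8&4\end{bmatrix}\succeq0.$$

The number 8 cannot be lowered, in any dimension or rank. Both this example and that of [3] lie on the boundary of one explicit region. Define

$$\Lambda(\lambda_1,\lambda_2)=\begin{cases}\dfrac{\lambda_1\lambda_2}{\lambda_1+2\lambda_2},&\lambda_2\le\lambda_1\le2\lambda_2,\\[2mm] \sqrt{\lambda_1\lambda_2/8},&\lambda_1\ge2\lambda_2.\end{cases}$$

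**Theorem 4** (Three eigenvalues decide). *Let $1\le r=r^\star<n$ and $\lambda_1\ge\dots\ge\lambda_N>0$. Some instance of (1) with this spectrum has a spurious second-order point if and only if*
$$\lambda_N\le\Lambda(\lambda_1,\lambda_2).$$
*If the inequality is strict, then some such instance has a spurious local minimum.*

We have $\Lambda(\lambda_1,\lambda_2)\le\lambda_1/3$, with equality only when $\lambda_1=\lambda_2$. Thus Theorem 4 strictly improves on the sharp condition $\kappa<3$ whenever the top eigenvalue is simple.

For $r>r^\star$, more of the spectrum matters. Theorem 9 assigns to each spectrum an integer $\bar r$. Spurious local minima can occur at every search rank below $\bar r$, and cannot occur above it. One explicit consequence is that there is no spurious point if, for some integer $K\ge0$,

$$r-r^\star\ \ge\ K+\Big(\sum_{i>K}(\lambda_i/\lambda_N-2)_+^2\Big)^{1/2}. \tag{2}$$

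So the $K$ largest eigenvalues cost one column each, however large they are. Section 4 shows that this rate is exact. Section 5 uses Theorem 4 to compute the exact failure exponent of Gaussian measurements.

### 1.3 Related work

**Sharp condition-number bounds.** The closest results are [4, 5, 6, 7]. Some of them also cover noise, rectangular matrices or nonlinear losses, which we do not consider. They use only a lower and an upper isometry constant. The view of the kernel as the unknown is from [3]. Our construction for Theorem 9 adapts the examples of [5, 6], and padding a counterexample with shared columns appears in [6].

**Hard thresholding arguments.** The proof of Theorem 9 compares a critical point with a truncated gradient step. Arguments of this type appear in [10, 11], and [12] reduces a related question to inequalities between singular values. We combine this idea with a comparison between all the curvatures at the critical point and all the eigenvalues of the kernel.

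**Guarantees beyond RIP.** McRae weakens the upper isometry assumption by imposing it only on the tangent space at the ground truth [8], or by using positive semidefiniteness of the measurement matrices [9]. These results use information about the directions in which the kernel is large. Ours allow arbitrary eigenvectors.

**Extra measurements.** Correct but adversarially chosen extra observations are known to create spurious local minima [13, 14]. Those papers repair the problem by reweighting. Dimension counting gives guarantees in terms of the total number of measurements, after a generic perturbation of the objective [15]. Theorem 11 counts only the extra measurements, and needs neither reweighting nor perturbation.

### Notation

The space $\mathbb S^n$ of real symmetric matrices carries the trace inner product, and $\|\cdot\|$ is always the Euclidean or Frobenius norm. For a subspace $U\subseteq\mathbb R^n$, the space $\mathbb S(U)$ consists of the symmetric matrices with range in $U$. Kernels are self-adjoint operators on $\mathbb S^n$. Every $H\succeq0$ is a kernel, as one may take $\mathcal A=H^{1/2}$. In $\mathbb S^2$ we use the orthonormal basis
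$$F_1=e_1e_1^T,\qquad F_2=(e_1e_2^T+e_2e_1^T)/\sqrt2,\qquad F_3=e_2e_2^T.$$

## 2 Key idea: Every counterexample contains a 2 × 2 counterexample

For a candidate point $x$, write
$$X=xx^T,\qquad E=X-Z,\qquad S=-HE.$$
Suppose that $X$ has rank $r$ and $SX=0$. Let $\sigma_1\le\dots\le\sigma_r$ be the positive eigenvalues of $X$, with orthonormal eigenvectors $v_i$ spanning $V$. Let $\gamma_1\ge\dots\ge\gamma_{n-r}$ be the eigenvalues of $S$ on $V^\perp$, with orthonormal eigenvectors $w_j$. The tangent space at $X$ to the rank-$r$ matrices is
$$\mathcal T=\mathbb S(V)\oplus\operatorname{span}\{R_{ij}\},\qquad R_{ij}=(v_iw_j^T+w_jv_i^T)/\sqrt2.$$
In these coordinates, the usual optimality conditions read as follows. Proofs omitted from the main text are in the Appendix.

**Lemma 5.** *A point with $f(x)>0$ is a second-order point if and only if $X$ has rank $r$, $SX=0$, and*
$$\langle T,HT\rangle\ \ge\ \sum_{i,j}\frac{\gamma_j}{\sigma_i}\langle T,R_{ij}\rangle^2\qquad\text{for all }T\in\mathcal T. \tag{3}$$
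*In that case $f(x)=\langle S,Z\rangle$. If (3) is strict for all $T\ne0$, then $x$ is a local minimum, and every nearby kernel has a spurious local minimum for the same $Z$.*

We call $x$ *nondegenerate* in the strict case.

For a subspace $U$, let the *restricted kernel* $H_U$ be the compression of $H$ to $\mathbb S(U)$. If $U$ contains the ranges of $x$ and $Z$, then a spurious second-order point for $H$ is also one for $H_U$. It therefore suffices to check any of our guarantees on the kernels $H_U$ with $\dim U=\min\{n,r+r^\star\}$. Under $(r+r^\star,\delta)$-RIP, their eigenvalues lie in $[1-\delta,1+\delta]$.

In rank one, this restriction already reduces the problem to $n=2$. In higher rank, we use a three-dimensional subspace of $\mathbb S^n$ that need not have the form $\mathbb S(U)$.

**Theorem 6** (Reduction). *Let $r=r^\star$ and $H\succ0$, and suppose that (1) has a spurious second-order point. Then there is a linear isometry $\Phi:\mathbb S^2\to\mathbb S^n$ such that some instance with $n=2$, $r=r^\star=1$ and kernel $\Phi^*H\Phi$ has a spurious second-order point.*

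By interlacing, the eigenvalues $\mu_1\ge\mu_2\ge\mu_3$ of $\Phi^*H\Phi$ satisfy
$$\mu_1\le\lambda_1,\qquad\mu_2\le\lambda_2,\qquad\mu_3\ge\lambda_N. \tag{4}$$
This is why only three eigenvalues appear in Theorem 4.

## 3 Closed-form solutions

The $2\times2$ problem can be solved for each individual kernel. Define the reflection $JY=Y-\operatorname{tr}(Y)I$ on $\mathbb S^2$. Its quadratic form is $\langle Y,JY\rangle=-2\det Y$, which has signature $(2,1)$. For $H\succ0$, the operator $JH^{-1}$ is similar to $H^{-1/2}JH^{-1/2}$, so its eigenvalues can be written $a\ge b>0>-c$.

**Theorem 7** (The 2 × 2 case). *Let $n=2$, $r=r^\star=1$ and $H\succ0$. Some ground truth has a spurious second-order point if and only if $a\ge2b+c$. If $a>2b+c$, then some ground truth has a nondegenerate one.*

Theorem 4 follows by optimizing this criterion over the eigenvectors of $H$.

We now allow $r>r^\star$. Given a spectrum, set
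$$\xi=\tfrac12\big(\lambda_N^{-1}+\lambda_1^{-1}\big),\qquad\eta=\tfrac12\big(\lambda_N^{-1}-\lambda_1^{-1}\big).$$

**Definition 8.** Fix $n$, $r^\star$ and the spectrum. A search rank $r\ge r^\star$ is *admissible* if there are an integer $1\le k\le\min\{r^\star,n-r\}$ and positive vectors $\sigma\in\mathbb R^p$, $\gamma\in\mathbb R^k$, where $p=r-r^\star+k$, such that:

- **(A1)** the $pk$ ratios $\gamma_j/\sigma_i$, in decreasing order, are at most $\lambda_1,\dots,\lambda_{pk}$ respectively;
- **(A2)** $\|\sigma\|\le\eta\|\gamma\|$.

Let $\bar r$ be the largest admissible rank, or $r^\star-1$ if there is none.

Deleting entries of $\sigma$ shows that every $r$ with $r^\star\le r\le\bar r$ is admissible.

**Theorem 9** (Critical search rank). *Fix $1\le r^\star\le r<n$ and $\lambda_1\ge\dots\ge\lambda_N>0$.*

1. *If $r>\bar r$, no instance with this spectrum has a spurious second-order point.*
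2. *If $r<\bar r$, some instance with this spectrum has a nondegenerate spurious local minimum.*

Both outcomes occur at $r=\bar r$. The spectrum $(\lambda_1,1,\dots,1)$ has $\bar r=r^\star$ for every $\lambda_1\ge3$, and by Theorem 4 it allows a spurious second-order point at that rank exactly when $\lambda_1\ge8$.

The next result gives explicit estimates of $\bar r$.

**Corollary 10.**

1. *If $r$ is admissible, then with $k$ and $p$ as in Definition 8,*
$$\Big(\frac1{pk}\sum_{i=1}^{pk}\lambda_i^2\Big)^{1/2}\ \ge\ \frac1\eta\sqrt{\frac pk}.$$
2. *If (2) holds for some $K\ge0$, then $r>\bar r$.*
3. *Let $D$ be the largest integer $d\ge0$ such that*
$$\eta^2\sum_{j=1}^k\lambda_{j(d+k)}^2\ \ge\ d+k \tag{5}$$
*for some $1\le k\le\min\{r^\star,n-r^\star-d\}$, or $D=-1$ if there is none. Then $D\le\bar r-r^\star\le3D+2$.*

In part 1, bounding the root mean square by $\lambda_1$ and using $p/k\ge r/r^\star$ recovers the guarantee of Theorem 2. The gain over that bound can be large. Take $\lambda_i=\max\{1,\kappa i^{-\alpha}\}$, with $\alpha>0$ and $r^\star$ fixed and $n$ sufficiently large in terms of $\kappa$. Part 3 gives $\bar r=\Theta(\kappa^{2/(1+2\alpha)})$ as $\kappa\to\infty$, while the condition number alone calls for a search rank of order $\kappa^2$.

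## 4 Application 1: One column per extra measurement

**Theorem 11.** *Let $\mathcal A$ consist of an $(r+r^\star,\delta)$-RIP operator together with $K$ arbitrary additional measurements.*

1. *If $\delta\le1/3$ and $r\ge r^\star+K$, then (1) has no spurious second-order point.*
2. *If $r^\star\le r<\min\{n,r^\star+K\}$, then (1) can have a spurious local minimum, even when the first operator is an isometry of $\mathbb S^n$.*

*Proof.* Each restricted kernel is an operator with spectrum in $[1-\delta,1+\delta]$ plus a positive semidefinite operator of rank at most $K$. Its eigenvalues after the first $K$ are therefore at most $1+\delta\le2(1-\delta)$, which is at most twice its smallest eigenvalue. The sum in (2) vanishes, and part 1 follows from Corollary 10 and Theorem 9.

For part 2, we may assume $r=r^\star+K-1$, since surplus measurements can be set to zero. By the padding construction of Lemma 13, with the identity on the new coordinates, we may also assume $r^\star=1$, $r=K$ and $n=K+1$.

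Let $w=e_{K+1}$, $P=I-ww^T$ and $R_i=(e_iw^T+we_i^T)/\sqrt2$. Append to the identity the measurement matrices
$$B=P/\sqrt K+2(e_1w^T+we_1^T)+4ww^T\qquad\text{and}\qquad(7\sqrt K)^{1/2}R_i\quad(2\le i\le K).$$
Take
$$Z=\tfrac1{10}(8e_1-10w)(8e_1-10w)^T,\qquad X=4P/\sqrt K+\tfrac{32}{5}e_1e_1^T.$$
Then $E=4B-26ww^T$. Since $\|B\|^2=25$, we have $\langle B,E\rangle=-4$. Also $\langle R_i,E\rangle=0$ for $i\ge2$. Hence $S=26ww^T$ and $SX=0$.

Write a tangent vector as $T=T_0+\sum_ic_iR_i$ with $T_0=PT_0P$, and put $\tau=\langle T_0,P/\sqrt K\rangle$. Then
$$\langle T,HT\rangle\ge\tau^2+c_1^2+(\tau+2\sqrt2c_1)^2+7\sqrt K\sum_{i\ge2}c_i^2\ \ge\ 5c_1^2+7\sqrt K\sum_{i\ge2}c_i^2.$$
The corresponding coefficients on the right of (3) are $26/(32/5+4/\sqrt K)<5$ and $6.5\sqrt K$. So (3) is strict when some $c_i\ne0$. It is also strict when $T=T_0\ne0$, because $H\succ0$. ∎

## 5 Application 2: The probability of a spurious local minimum

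Let $A_1,\dots,A_m$ be independent standard Gaussian vectors in $\mathbb S^n$. Fix $1\le r=r^\star<n$. Let $\pi_m$ be the probability that (1) has a spurious local minimum for at least one rank-$r$ ground truth.

**Theorem 12.** *For every fixed $n$ and $r$,*
$$\lim_{m\to\infty}\pi_m^{1/m}=\omega:=\frac{3\sqrt3\,t_0(t_0+2)}{(t_0^2+4t_0+2)^{3/2}}=0.844\ldots,$$
*where $t_0=1.130\ldots$ is the positive root of $t^3+2t^2=4$.*

*Proof.* The normalized kernel $H=\frac1m\sum_iA_i\otimes A_i$ is an average of i.i.d. terms. Their log-moment generating function is $-\frac12\log\det(I-2\Theta)$, which is finite near zero. By Cramér's theorem [16, Corollary 6.1.6], $H$ satisfies the large deviation upper bound on closed sets and lower bound on open sets, with speed $m$ and rate
$$\mathcal I(H)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).$$
The rate is infinite at singular kernels.

By Theorem 4, our event lies in the closed set $\{H\succeq0:\lambda_N\le\Lambda(\lambda_1,\lambda_2)\}$, where $\Lambda$ is extended continuously to zero arguments. Keep three terms of $\mathcal I$ and apply $M-1\ge\log M$ to the mean $M$ of $\lambda_1,\lambda_2,\lambda_N$. This gives
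$$\mathcal I(H)\ge-\tfrac12\log Q,\qquad Q=\frac{27\lambda_1\lambda_2\lambda_N}{(\lambda_1+\lambda_2+\lambda_N)^3}.$$
The quantity $Q$ is scale invariant and increases with $\lambda_N$ for $\lambda_N\le\lambda_2$. So its maximum on our set is attained at a triple $(t,1,\Lambda(t,1))$ with $t\ge1$.

For $1\le t\le2$ we have $Q=27t^2(t+2)^2/(t^2+4t+2)^3$, whose derivative has the sign of $4-2t^2-t^3$. For $t\ge2$, the derivative of $Q$ has the sign of $1-t$. The maximum is therefore $\omega^2$, and $\limsup\pi_m^{1/m}\le\omega$.

Conversely, take the triple $(t_0,1,\Lambda(t_0,1)-\epsilon)$, rescaled to have mean one. Appendix A.4 constructs a $2\times2$ instance with this spectrum and a nondegenerate spurious point. Extend it by Lemma 13, with all new eigenvalues equal to one. By Lemma 5, an open neighborhood of the resulting kernel lies in our event. The rate of this kernel tends to $-\log\omega$ as $\epsilon\to0$, so $\liminf\pi_m^{1/m}\ge\omega$. ∎

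For comparison, the hypothesis $\kappa<3$ of Theorem 2 fails with probability at least $(\sqrt3/2)^{m+o(m)}=(0.866\ldots)^{m+o(m)}$. To see this, apply the lower bound near a kernel with eigenvalues $3/2+\epsilon$ and $1/2$ on $e_1e_1^T$ and $e_2e_2^T$, and one elsewhere. Thus, even conditioned on the failure of the sharp RIP hypothesis, the probability of a spurious local minimum is exponentially small.

## 6 Conclusions

At the exact rank, the two largest eigenvalues and the smallest eigenvalue of the kernel determine whether a spectrum allows spurious points. With overparameterization, the critical search rank is determined to within one column by comparing the spectrum with a table of ratios $\gamma_j/\sigma_i$. In both cases, a few large eigenvalues do much less harm than the condition number suggests.

One case remains open. We have no general criterion for the single rank $r=\bar r$ when $\bar r>r^\star$.

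## A Proofs of main results

Whenever $H\succ0$, we write $G=H^{-1}$.

### A.1 Technical lemmas

*Proof of Lemma 5.* With $T=xu^T+ux^T$, we have
$$f(x+u)=f(x)-2\langle S,T\rangle+\langle T,HT\rangle-2\langle S,uu^T\rangle+O(\|u\|^3).$$
So $x$ is a second-order point exactly when $Sx=0$ and $\langle T,HT\rangle\ge2\langle S,uu^T\rangle$ for all $u$. The first condition gives $f(x)=-\langle S,E\rangle=\langle S,Z\rangle$.

Suppose that $xq=0$ for some $q\ne0$. The directions $u=wq^T$ have $T=0$, so the second condition gives $S\preceq0$ and $f(x)\le0$. Hence a spurious second-order point has rank $r$.

After a rotation on the right, $x=\sum_i\sqrt{\sigma_i}\,v_ie_i^T$. Then $\langle T,R_{ij}\rangle=\sqrt{2\sigma_i}\,w_j^Tue_i$, so $2\langle S,uu^T\rangle$ equals the right side of (3). As $u$ varies, $T$ ranges over $\mathcal T$. This proves the equivalence.

In the strict case, $X$ is a critical point with positive definite Hessian of the loss on the manifold of rank-$r$ positive semidefinite matrices. It is therefore a local minimum there, and it persists under perturbation of $H$ by the implicit function theorem. ∎

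**Lemma 13** (Padding). *Suppose that an instance of size $n_0$, search rank $p$, true rank $k$ and kernel $H$ has a spurious second-order point. Let $q\ge0$ and $n\ge n_0+q$. Let $H'$ be any positive definite operator on the orthogonal complement of $\mathbb S^{n_0}$ in $\mathbb S^n$. Then some instance with search rank $p+q$, true rank $k+q$ and kernel $H\oplus H'$ has a spurious second-order point. Nondegeneracy is preserved.*

*Proof.* Replace $X$ and $Z$ by $\operatorname{diag}(X,MI_q,0)$ and $\operatorname{diag}(Z,MI_q,0)$, where $M>0$. Then $E$ and $S$ are padded with zeros.

The new tangent space is the sum of the old one and a subspace orthogonal to $\mathbb S^{n_0}$, and both sides of (3) split along this sum. On the old part nothing changes. On the new part, the coefficients on the right of (3) are $\gamma_j/M$ or zero. These are smaller than $\lambda_{\min}(H')$ for large $M$. ∎

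The next lemma expresses the $2\times2$ problem through the convexity of a quartic.

**Lemma 14.** *Let $n=2$, $r=r^\star=1$, $H\succ0$, and $\psi(y)=\langle yy^T,G(yy^T)\rangle$. Some ground truth has a spurious second-order point if and only if $\det\nabla^2\psi(y)\le0$ for some $y\ne0$. Strict inequality gives a nondegenerate point.*

*Proof.* By rotation, it suffices to match points $x=\sqrt\sigma\,e_1$ with the direction $y=e_2$. Write $G_{ij}=\langle F_i,GF_j\rangle$.

At a spurious critical point, $S=sF_3$ with $s>0$, since $f(x)=sZ_{22}>0$. Hence $Z=\sigma F_1+sGF_3$. Its lower right entry is $sG_{33}>0$. So it is positive semidefinite of rank one exactly when its determinant vanishes, that is, when
$$\frac\sigma s=\frac{G_{23}^2}{2G_{33}}-G_{13}. \tag{6}$$

The inverse of the compression of $H$ to $\mathcal T=\operatorname{span}(F_1,F_2)$ is the Schur complement of $G_{33}$ in $G$. Therefore
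$$\min\{\langle T,HT\rangle:T\in\mathcal T,\ \langle T,F_2\rangle=1\}=\big(G_{22}-G_{23}^2/G_{33}\big)^{-1}.$$
Condition (3) thus says $\sigma/s\ge G_{22}-G_{23}^2/G_{33}$. By (6), this is
$$2G_{33}(G_{22}+G_{13})-3G_{23}^2\le0. \tag{7}$$
Conversely, (7) makes the right side of (6) at least $G_{22}-G_{23}^2/G_{33}>0$. Taking $s=1$ in (6) then defines a spurious second-order point, which is nondegenerate if (7) is strict.

Finally,
$$\psi(y)=G_{33}y_2^4+2\sqrt2\,G_{23}y_1y_2^3+2(G_{22}+G_{13})y_1^2y_2^2+O(y_1^3),$$
so $\det\nabla^2\psi(e_2)$ is 24 times the left side of (7). ∎

### A.2 Proof of Theorem 6

If $r=1$, restrict to a plane containing the ranges of $x$ and $Z$. Assume now that $r\ge2$.

Since $\langle S,Z\rangle>0$, we have $\gamma_1>0$. Put
$$R=R_{11},\qquad\mathcal T_+=\mathbb S(V)\oplus\operatorname{span}\{R_{ij}:\gamma_j>0\},\qquad\mathcal T_0=\mathcal T_+\cap R^\perp.$$
On $\mathcal T_+$ every term on the right of (3) is nonnegative, so
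$$\langle T,HT\rangle\ge(\gamma_1/\sigma_1)\langle T,R\rangle^2\qquad(T\in\mathcal T_+). \tag{8}$$
Decompose $E=\alpha R+E_0+E_\perp$, with $E_0\in\mathcal T_0$ and $E_\perp\perp\mathcal T_+$. Write $t=\|E_0\|$ and $h=\|E_\perp\|$. Here $h>0$, because $S\perp\mathcal T_+$ and $\langle S,E\rangle\ne0$. Define
$$(d,\nu)=(t,h)\ \text{ if }t\le h,\qquad d=\nu=\sqrt{(t^2+h^2)/2}\ \text{ if }t>h.$$
In both cases, $0\le d\le t$, $\nu>0$ and $d^2+\nu^2=t^2+h^2$.

**Step 1: a bound on the loss.** We claim that
$$\frac{\sigma_1}{\gamma_1}f(x)\ \le\ d\nu+\frac{\alpha^2}2. \tag{9}$$

Factor $Z=zz^T$ with $z\in\mathbb R^{n\times r}$. Let $A$ have rows $v_i^Tz$, and let $B$ have rows $w_j^Tz$ for those $j$ with $\gamma_j>0$. The matrix $A$ is square. By the polar decomposition, we may rotate $z$ on the right so that $A$ is symmetric. Put
$$\Sigma=\operatorname{diag}(\sigma_i),\qquad\Delta=\Sigma-A^2,\qquad C=B^TB.$$
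In the basis formed by the $v_i$ and these $w_j$, the compression of $E$ is
$$\begin{bmatrix}\Delta&-AB^T\\-BA&-BB^T\end{bmatrix}.$$
Since $\mathbb S(V)\subseteq\mathcal T_0$, it follows that
$$\|\Delta\|\le t,\qquad\|\Delta\|^2+2\|AB^T\|^2=\alpha^2+t^2,\qquad\|C\|=\|BB^T\|\le h.$$
Moreover, $f(x)=\langle S,Z\rangle\le\gamma_1\operatorname{tr}C$. Hence
$$\frac{\sigma_1}{\gamma_1}f(x)\le\langle\Sigma,C\rangle=\langle\Delta,C\rangle+\|AB^T\|^2\le\frac{\alpha^2}2+h\|\Delta\|+\frac{t^2-\|\Delta\|^2}2.$$
Over $0\le\|\Delta\|\le t$, the sum of the last two terms is largest at $\|\Delta\|=\min\{t,h\}$, where it equals $d\nu$. This proves (9).

**Step 2: the isometry.** Since $\dim\mathcal T_0\ge3$ and $0\le d\le t$, there is a unit matrix $T_0\in\mathcal T_0$ with $\langle E,T_0\rangle=d$. Then
$$W=(dT_0+\alpha R-E)/\nu$$
is a unit matrix orthogonal to $T_0$ and $R$. Let $\Phi$ send $F_1,F_2,F_3$ to $T_0,R,W$. Put $\sigma'=d+\alpha^2/(2\nu)$, which is positive by (9), and define
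$$x'=(\sqrt{\sigma'},\,0),\qquad z'=\big(-\alpha/\sqrt{2\nu},\ \sqrt\nu\big).$$
Then $E'=x'x'^T-z'z'^T=dF_1+\alpha F_2-\nu F_3$, so $\Phi E'=E$.

As $S$ is orthogonal to $T_0$ and $R$, we have $-\Phi^*H\Phi E'=\Phi^*S=sF_3$ for some $s$. Pairing with $E'$ gives $s\nu=f(x)$. Thus $x'$ is a critical point with positive loss for the kernel $\Phi^*H\Phi$ and ground truth $z'z'^T$. By (9),
$$\frac s{\sigma'}=\frac{f(x)}{d\nu+\alpha^2/2}\le\frac{\gamma_1}{\sigma_1}.$$
Condition (3) for $x'$ now follows from (8), applied to $\operatorname{span}(T_0,R)$. ∎

### A.3 Proof of Theorem 7

Diagonalize the quadratic forms of $G$ and $J$ simultaneously. Since $J^2=I$, this gives a basis $Y_1,Y_2,Y_3$ in which their Gram matrices are $\operatorname{diag}(a,b,c)$ and $\operatorname{diag}(1,1,-1)$. The basis
$$D_1=(F_1-F_3)/\sqrt2,\qquad D_2=F_2,\qquad D_3=I/\sqrt2$$
has the same Gram matrix for $J$. Hence the linear map $D_i\mapsto Y_i$ preserves determinants.

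By the classical identification of $O(2,1)$ with $\{\pm1\}\times PGL_2(\mathbb R)$, every determinant-preserving linear map of $\mathbb S^2$ has the form $Y\mapsto\pm MYM^T$ with $M$ invertible. Expanding $yy^T$ in the basis $D_i$ gives
$$\begin{aligned}2\psi(My)&=a(y_1^2-y_2^2)^2+4b\,y_1^2y_2^2+c(y_1^2+y_2^2)^2\\&=\theta\,(y_1^2+y_2^2)^2+2(a-b)(y_1^4+y_2^4),\qquad\theta=2b+c-a.\end{aligned}$$

If $\theta>0$, the Hessian of this quartic is positive definite at every $y\ne0$. At $y=e_2$ the Hessian is $\operatorname{diag}(4\theta,12(a+c))$, whose determinant has the sign of $\theta$. An invertible linear substitution preserves the sign of a Hessian determinant, so Lemma 14 completes the proof. ∎

### A.4 Proof of Theorem 4

First let $n=2$, and write $g_i=1/\lambda_i$, so that $g_1\le g_2\le g_3$. We have
$$\min_{g_1\le b\le g_2}\Big(2b+\frac{g_1g_2}b\Big)=\frac1{\Lambda(\lambda_1,\lambda_2)}, \tag{10}$$
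with the minimum attained at $b=\max\{g_1,\sqrt{g_1g_2/2}\}$.

**Necessity.** Since $J=I-2D_3\otimes D_3$, the operator $G^{1/2}JG^{1/2}$ equals $G$ minus a positive semidefinite operator of rank one. Interlacing and $\det J=-1$ give
$$a\le g_3,\qquad g_1\le b\le g_2,\qquad abc=g_1g_2g_3.$$
In particular, $c\ge g_1g_2/b$. If there is a spurious second-order point, Theorem 7 and (10) yield
$$g_3\ge a\ge2b+c\ge1/\Lambda(\lambda_1,\lambda_2).$$

**Sufficiency.** Let $GD_1=g_3D_1$, and let $G$ have eigenvalues $g_1,g_2$ on $\operatorname{span}(D_2,D_3)$. Rotate its eigenvectors in this plane through a right angle, starting from $D_2,D_3$. The positive eigenvalue of $JG$ on the plane moves continuously from $g_1$ to $g_2$. Stop when it equals the minimizer in (10).

Then $a=g_3$ and $2b+c=1/\Lambda(\lambda_1,\lambda_2)$. Theorem 7 gives a spurious second-order point if $\lambda_3\le\Lambda(\lambda_1,\lambda_2)$, and a nondegenerate one if the inequality is strict.

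**General size and rank.** The function $\Lambda$ increases in each argument. If a spurious second-order point exists, then Theorem 6, (4) and the case $n=2$ give
$$\lambda_N\le\mu_3\le\Lambda(\mu_1,\mu_2)\le\Lambda(\lambda_1,\lambda_2).$$
Conversely, construct the $2\times2$ instance with spectrum $(\lambda_1,\lambda_2,\lambda_N)$. Apply Lemma 13 with $q=r-1$, giving $H'$ the remaining eigenvalues. ∎

### A.5 Proof of Theorem 9

**Part 1.** Let $x$ be a spurious second-order point. We show that $r$ is admissible. The spectrum of $G$ lies in $[\xi-\eta,\xi+\eta]$ and $E=-GS$, so
$$\|(X+\xi S)-Z\|\le\eta\|S\|.$$

The eigenvalues of $X+\xi S$ are the $\sigma_i$ and the $\xi\gamma_j$. The $r^\star$ largest of them are positive, because $r\ge r^\star$. Say they consist of $\xi\gamma_1,\dots,\xi\gamma_k$ and the $r^\star-k$ largest $\sigma_i$. Then $k\le\min\{r^\star,n-r\}$. Put $p=r-r^\star+k$.

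The $n-r^\star$ smallest eigenvalues of $Z$ vanish, so the Hoffman–Wielandt inequality gives
$$\sum_{i\le p}\sigma_i^2+\xi^2\sum_{j>k}\gamma_j^2\ \le\ \eta^2\sum_j\gamma_j^2.$$
Since $\xi>\eta$ and $S\ne0$, this forces $k\ge1$. It also gives (A2) for $(\sigma_1,\dots,\sigma_p)$ and $(\gamma_1,\dots,\gamma_k)$.

By (3), the compression of $H$ to $\operatorname{span}\{R_{ij}:i\le p,\ j\le k\}$ dominates $\operatorname{diag}(\gamma_j/\sigma_i)$. The Courant–Fischer theorem now gives (A1).

**Part 2.** The rank $r+1$ is admissible. Take witnesses $\sigma\in\mathbb R^{p+1}$ and $\gamma\in\mathbb R^k$, where $p=r-r^\star+k$.

Delete the smallest entry of $\sigma$. This removes a largest ratio, so the remaining $pk$ ratios, in decreasing order, are at most $\lambda_2,\dots,\lambda_{pk+1}$. It also makes (A2) strict. Multiply $\sigma$ by the factor greater than one that gives $\|\sigma\|=\eta\|\gamma\|$. All the bounds on the ratios are now strict.

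In dimension $p+k$, set
$$X=\operatorname{diag}(\sigma,0),\qquad S=\operatorname{diag}(0,\gamma),\qquad Z=\xi S.$$
On the plane with orthonormal basis $X/\|X\|$, $S/\|S\|$, define
$$G=\begin{bmatrix}\xi&-\eta\\-\eta&\xi\end{bmatrix}.$$
Then $H$ has eigenvalues $\lambda_1$ and $\lambda_N$ on this plane. Moreover $GS=Z-X$, that is, $S=-HE$.

The matrices $R_{ij}$ are orthogonal to this plane. Make them eigenvectors of $H$ with eigenvalues $\lambda_2,\dots,\lambda_{pk+1}$, assigned in decreasing order of $\gamma_j/\sigma_i$. Denote the eigenvalue of $R_{ij}$ by $\lambda_{(ij)}$. Complete $H$ on $\mathbb S^{p+k}$ with unused eigenvalues from the list.

For a nonzero $T=T_0+\sum c_{ij}R_{ij}$ with $T_0\in\mathbb S(V)$,
$$\langle T,HT\rangle=\langle T_0,HT_0\rangle+\sum\lambda_{(ij)}c_{ij}^2>\sum\frac{\gamma_j}{\sigma_i}c_{ij}^2.$$
So $X$ gives a nondegenerate spurious point. Apply Lemma 13 with $q=r^\star-k$ and the remaining eigenvalues. This is possible because $p+k+q=r+k\le n$. ∎

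### A.6 Proof of Corollary 10

Let $r$ be admissible, with witnesses $\sigma$ in increasing order and $\gamma$ in decreasing order. Fix $0\le K<p$ and put $p'=p-K$.

Each of $\gamma_1/\sigma_1,\dots,\gamma_1/\sigma_K$ is at least as large as every ratio $\gamma_j/\sigma_i$ with $i>K$. By (A1), the latter ratios, in decreasing order, are at most $\lambda_{K+1},\dots,\lambda_{K+p'k}$. Cauchy–Schwarz and (A2) give
$$\sum_{i=K+1}^{K+p'k}\lambda_i^2\ \ge\ \|\gamma\|^2\sum_{i>K}\sigma_i^{-2}\ \ge\ \frac{\|\gamma\|^2p'^2}{\|\sigma\|^2}\ \ge\ \frac{p'^2}{\eta^2}. \tag{11}$$

**Part 1.** This is (11) with $K=0$.

**Part 2.** Suppose that an admissible $r$ satisfies (2), and let $s_K$ denote the square root in (2). Then $K\le r-r^\star<p$. Since $\eta<1/(2\lambda_N)$, inequality (11) and the triangle inequality give
$$2p'<\Big(\sum_{i=K+1}^{K+p'k}(\lambda_i/\lambda_N)^2\Big)^{1/2}\le2\sqrt{p'k}+s_K\le p'+k+s_K.$$
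Thus $r-r^\star-K=p'-k<s_K$, which contradicts (2).

**Part 3.** If (5) holds, take $p=d+k$, $\sigma_i=1$ and $\gamma_j=\lambda_{jp}$. These satisfy (A1) and (A2), so $\bar r-r^\star\ge D$.

For the upper bound, put $d=\bar r-r^\star$ and $K=D+1$, and suppose that $d\ge3K$. Take witnesses for $\bar r$, so that $p'=d+k-K\ge2K+k$. Split the sum in (11) into $k$ blocks of length $p'$ and use that the $\lambda_i$ decrease. This gives
$$p'\ \le\ \eta^2\lambda_{K+1}^2+\eta^2\sum_{j=1}^{k-1}\lambda_{j(K+k-1)}^2.$$
By the definition of $D$, inequality (5) fails for the pair $(K,1)$. It also fails for $(K,k-1)$ when $k\ge2$. So the first term on the right is less than $K+1$, and the second is at most $K+k-1$. Hence $p'<2K+k$, a contradiction. Therefore $d\le3K-1=3D+2$. ∎
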